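# Limits of correcting kernel mutual information for Gaussian measurement error

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel density estimation (KDE) is a standard route to the mutual information between two signals. When the signals are measured with error, one would like to recover the value that the KDE formula would have given without error. Ma and Kingsford corrected each Gaussian kernel term when the ratio $\zeta$ of error variance to squared bandwidth is below $1/2$, and asked whether an unbiased mutual information estimator exists. We study how well any estimator can recover the error-free KDE value from $S$ samples. We assume Gaussian errors of known covariance and bandwidths chosen in advance, and we take the worst case over the true signals. No estimator is unbiased. For fixed $0<\zeta<1$, the smallest root mean squared error is

$$\exp\left\{-\left(\frac32+o(1)\right)\left(\frac{\pi^2\log S}{4\zeta}\right)^{1/3}\right\},$$

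and an explicit estimator attains it. In contrast, the worst-case bias of the term-by-term correction does not tend to zero. For fixed $\zeta>1$, the smallest error lies between two negative powers of $\log S$ whose exponents differ by a factor of $3+o(1)$. The critical ratio is therefore $1$, not $1/2$. An error that is polynomially small in $S$ requires $\zeta=O(1/\log^2S)$.

**Keywords:** mutual information, measurement error, minimax lower bound, bias correction, deconvolution.

## 1 Introduction

Mutual information between continuous signals is often computed by inserting Gaussian kernel density estimates into a log ratio and averaging over the samples [1]. Measurement error moves the samples and changes this number. A correction tries to return the number that error-free measurements would have produced.

Ma and Kingsford [2] proposed such a correction for replicated measurements, with gene expression as the application. They estimate each kernel term without bias, under a condition $\zeta<1/2$ that compares the error variance with the bandwidth. In their Gaussian mixture simulations, the ground truth is the KDE value computed from the true signals. The corrected terms are summed inside logarithms, so the final estimate is not guaranteed to be unbiased. They leave open whether an unbiased estimator exists, and they name variance as a further concern.

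Related problems have been studied extensively. Stefanski [3] analyzed unbiased estimation of functions of a normal mean and its connection with entire functions. Woolsey and Huang [4] extended his correction to reduce bias under non-Gaussian error. Doss and Sethuraman [5] showed that variance must diverge as bias vanishes when no unbiased estimator exists. Fan [6] derived lower bounds for deconvolution from oscillating perturbations. For densities analytic in a fixed strip, Butucea and Tsybakov [7] obtained sharp rates of the form $\exp(-c\sqrt{\log S})$ under Gaussian error. Lepski et al. [8], Cai and Low [9], and Wu and Yang [10] developed moment matching for nonsmooth functionals. Polyanskiy and Wu [11] characterized the minimax risk for averages $S^{-1}\sum_sf(\mu_s)$ of a known function $f$. Koltchinskii and Zhilova [12] treated general smooth functionals of a normal mean when the total noise is small. Goldfeld et al. [13] estimated the entropy of a Gaussian-smoothed distribution at the parametric rate.

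These results do not give the accuracy available for the KDE value. Each of its logarithms depends on all $S$ unknown signals and is evaluated at an unsmoothed signal. The total noise grows with $S$, and there is no strip of fixed width in which the logarithms are always analytic.

In this work, we bound the worst-case error of every estimator of the error-free KDE value, for known Gaussian error and given bandwidths. For this target, the question about unbiased estimation has a negative answer. For fixed $\zeta<1$, we prove lower and upper bounds with the same leading constant in the exponent. The upper bound makes no assumption on the true signals, and it covers the range $1/2\le\zeta<1$ where the exact term-by-term correction is undefined. For fixed $\zeta>1$, a second construction shows that the error decreases only like a power of $1/\log S$.

## 2 Methods

### 2.1 Problem setup and the term-by-term correction

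Each of $S\ge2$ samples has a true signal pair, which is measured $B$ times. The errors are additive, independent, and distributed as $N(0,\Sigma_\epsilon)$, where $\Sigma_\epsilon$ is known and positive definite. The bandwidths $h_x,h_y$ are chosen before seeing the data. Let $W=\mathrm{diag}(h_x^{-2},h_y^{-2})$.

We measure each coordinate in units of its bandwidth. The true signals $\mu_s=(\mu_{xs},\mu_{ys})$ and the replicate averages $Z_s$ then satisfy

$$Z_s\sim N(\mu_s,\Gamma)\ \text{independently},\qquad \Gamma=\frac1BW^{1/2}\Sigma_\epsilon W^{1/2}.$$

Let $\zeta$ be the largest eigenvalue of $\Gamma$. It equals $\max(\zeta_1,\zeta_2)$ in the notation of [2, Theorem 2]. The averages are sufficient. Conditioning on them preserves the mean of any estimator, randomized or not, and does not increase its variance.

In dimension one or two, write $K_v(z)=\exp(-z\cdot z/(2v))$ and $K=K_1$. For points $\nu_1,\dots,\nu_S$, define

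$$H(\nu)=\frac1S\sum_{s=1}^S\log\sum_{t=1}^SK(\nu_s-\nu_t).$$

The error-free KDE mutual information, given by equations (5) and (6) of [2], is

$$I_S(\mu)=\log S+H(\mu)-H(\mu_x)-H(\mu_y).\tag{1}$$

All kernel sums lie in $[1,S]$, and each joint sum is at most the corresponding marginal sums. Hence $|I_S|\le\log S$.

For an estimator $T$, let

$$\mathrm{Bias}(T)=\sup_\mu|\mathbb E_\mu T-I_S(\mu)|,\qquad V(T)=\sup_\mu\mathrm{Var}_\mu T,$$

where $\mu$ ranges over $(\mathbb R^2)^S$. The smallest worst-case error is

$$\mathcal R_S=\inf_T\sup_\mu\left(\mathbb E_\mu(T-I_S(\mu))^2\right)^{1/2}.$$

For $\zeta<1/2$, the *term-by-term correction* of [2] replaces each kernel term in (1) by a Gaussian function of $Z_s-Z_t$ that is unbiased for it when $s\ne t$. Throughout, we write $c_*=32/(27\pi^2)$.

### 2.2 Exact correction: ruling out unbiased estimators by analytic continuation

We first apply the entire-function argument of Stefanski [3] to (1).

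**Theorem 1.** *For any $S\ge2$ and any positive definite $\Gamma$, no estimator satisfies $\mathbb E_\mu T=I_S(\mu)$ for all $\mu$.*

*Proof.* Put $\mu_1=(x,1)$ and place the other $n=S-1$ signals at the origin. With $c=e^{-1/2}$,

$$S\,I_S=\text{const}+\log\frac{1+ncK(x)}{1+nK(x)}+n\log\frac{n+cK(x)}{n+K(x)}.$$

The derivative in $x$ extends to a meromorphic function. It has a pole at every complex solution of $K(x)=-n/c$, since a numerator vanishes there and neither denominator does. But $\mathbb E_\mu T$ is a Gaussian factor times a two-sided Laplace transform that converges for all real $x$. It is therefore entire in $x$, a contradiction. □

### 2.3 Lower bound at every noise level: placing rare samples between two clusters

The next theorem gives the variance needed to reach a prescribed bias.

**Theorem 2.** *Let $b\to0$, $\lambda=\log(1/b)$, and $\log S\le1/b\le S$. Every estimator with $\mathrm{Bias}(T)\le b$ satisfies*

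$$\log\big(S(1+V(T))\big)\ \ge\ (c_*-o(1))\,\frac{\zeta\lambda^3}{1+\zeta/\lambda}-5\lambda .$$

*The $o(1)$ term is uniform in $S$, $T$ and $\Gamma$.*

*Sketch of proof.* Place two large clusters at distance $R$ on either side of the origin. Their kernel sum is proportional to $K(z)\cosh(Rz)$, which vanishes at $z=i\pi/(2R)$. A fraction of nearly $e^{-R^2/2}$ of the samples can lie near the origin without removing this zero.

Modulating the density of these samples at frequency $\omega$ changes the mean of $I_S$ by about $\exp(-R^2/2-\pi\omega/(2R))$. It changes the density of an observation by a relative amount of about $e^{-\zeta\omega^2/2}$. Additional clusters keep the marginal terms from cancelling the change. The constant comes from

$$\min_{R>0}\left(\frac{R^2}2+\frac{\pi\omega}{2R}\right)=\left(\frac{\omega^2}{c_*}\right)^{1/3}.\tag{2}$$

The full proof is in Appendix Section S1.2. It uses only i.i.d. signals from two distributions. □

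### 2.4 Upper bound: correcting the logarithm using products over samples

The condition $\zeta<1/2$ arises because both arguments of a kernel term are noisy. We handle the two arguments separately. We first estimate a logarithmic kernel sum at a deterministic location, and then deconvolve the location.

**Theorem 3.** *Fix $\Gamma$ and a number $w\ge1$ with $w>\zeta$. As $\ell\to\infty$, uniformly over $S$ with $\log S\le e^\ell$, there are estimators $T_\ell$ with $\mathrm{Bias}(T_\ell)\le e^{-\ell+o(\ell)}$ and*

$$\log\big(S\,V(T_\ell)\big)\le\begin{cases}(c_*+o(1))\,\zeta\ell^3,&w=1,\\ e^{(1-1/w)\ell+o(\ell)},&w>1.\end{cases}$$

*The choice $w=1$ is available exactly when $\zeta<1$.*

*Sketch of proof.* Frullani's integral

$$\log(1+y)=\int_0^\infty(1-e^{-uy})\,e^{-u}\,\frac{du}u\tag{3}$$

turns the logarithm of a kernel sum into products with one factor per sample. We estimate these products by a truncated power series whose size does not depend on the number of factors. We then apply a deconvoluting kernel [14] with cutoff $\omega=(c_*\ell^3)^{1/2}$ in the location variable.

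To bound the bias, we group the neighbors of each sample by distance. Neighbors at distance $R$ have average weight at most about $e^{-R^2/2}$, and their contribution is analytic up to height about $\pi/(2R)$. The bias is thus governed by (2) again. The full proof is in Appendix Sections S1.3–S1.5. □

### 2.5 Large error: hiding a small group of samples using matched moments

When $\zeta>1$, the error density has heavier tails than the kernel. A cluster can then send many observations into a region where it contributes little to the kernel sum. These observations mask the few samples that really lie there.

**Theorem 4.** *Fix $\Gamma$ with $\zeta>1$. There is a constant $c>0$ such that, for all large $S$,*

$$\mathcal R_S\ge c\,(\log S)^{-3\zeta/(\zeta-1)}.$$

Appendix Section S1.6 contains the proof.

## 3 Results

### 3.1 The smallest worst-case error changes form at $\zeta=1$

**Theorem 5.** *Fix $\Gamma$ and let $S\to\infty$.*

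*(a) If $\zeta<1$, then*
$$\mathcal R_S=\exp\left\{-\left(\frac32+o(1)\right)\left(\frac{\pi^2\log S}{4\zeta}\right)^{1/3}\right\}.$$

*(b) If $\zeta=1$, then $\mathcal R_S=O((\log S)^{-c})$ for every $c>0$.*

*(c) If $\zeta>1$, then for some $c>0$,*
$$c\,(\log S)^{-3\zeta/(\zeta-1)}\le\mathcal R_S\le(\log S)^{-\zeta/(\zeta-1)+o(1)}.$$

*Proof.* For (a), put $\ell_0=(\log S/(c_*\zeta))^{1/3}=\frac32(\pi^2\log S/(4\zeta))^{1/3}$, and fix $0<\epsilon<1$. An estimator with error at most $b=e^{-(1+\epsilon)\ell_0}$ has bias at most $b$ and variance at most $1$. Theorem 2 would give $\log(2S)\ge((1+\epsilon)^3-o(1))\log S$, which is false for large $S$. Conversely, Theorem 3 with $w=1$ and $\ell=(1-\epsilon)\ell_0$ gives bias at most $e^{-(1-\epsilon-o(1))\ell_0}$ and polynomially small variance. Now let $\epsilon\to0$.

For $\zeta\ge1$, take $w>\zeta$, $1<c<w/(w-1)$, and $\ell=c\log\log S$. Theorem 3 gives bias at most $(\log S)^{-c+o(1)}$ and variance at most $S^{-1+o(1)}$. Letting $w\downarrow\zeta$ proves the upper bounds in (b) and (c). The lower bound in (c) is Theorem 4. □

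### 3.2 The term-by-term correction keeps a worst-case bias of constant size

**Corollary 1.1.** *Fix $\Gamma$ with $\zeta<1/2$. There is a constant $\beta>0$ such that the term-by-term correction has worst-case bias at least $\beta$ for every even $S$.*

*Proof.* By Theorem 1, its bias at some two-point configuration has absolute value $\beta>0$. Take $S/2$ translates of that configuration and let their separations tend to infinity in both coordinates. The corrected terms are bounded, and those between different translates tend to zero. The diagonal terms keep all sums bounded away from zero. By dominated convergence, the bias tends to that of the two-point configuration. □

Theorem 5(a) therefore gives both the improvement that is possible over this correction and the point where improvement stops.

### 3.3 Polynomial accuracy requires at least order $\log^2S$ replicates

**Corollary 2.1.** *Fix $0<\gamma\le1$ and allow $\Gamma$ to depend on $S$. If $S$ is large and some estimator has worst-case root mean squared error at most $S^{-\gamma}$, then $\zeta\le C_\gamma/\log^2S$. Equivalently,*

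$$B\ge C_\gamma^{-1}\,\|W^{1/2}\Sigma_\epsilon W^{1/2}\|_{\mathrm{op}}\,\log^2S.$$

*Proof.* Theorem 2 with $b=S^{-\gamma}$ and $V\le1$ gives $\zeta/(1+\zeta/\lambda)=O(\lambda^{-2})$, where $\lambda=\gamma\log S$. Taking reciprocals gives $\zeta=O(\lambda^{-2})$. □

## 4 Discussion

Two mechanisms limit the correction of kernel mutual information. For $\zeta<1$, the limit comes from complex zeros of kernel sums near rare samples. For $\zeta>1$, the number of rare samples also becomes hard to determine, and the error is much larger. The optimal rate does not change form at $\zeta=1/2$.

Our target is the error-free statistic (1), not the population mutual information. The difference between the two does not involve measurement error. By the triangle inequality, any root mean squared error bound for that difference carries over to noisy data after adding the upper bound of Theorem 5. We do not claim that this is the best way to estimate the population quantity.

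The lower bounds remain valid in any larger error model, such as one with unknown covariance. The upper bound uses the known Gaussian error, and data-dependent bandwidths are not covered. The estimator is meant to show what is attainable asymptotically. Its lower-order terms decay slowly, and we make no claim about its performance at realistic sample sizes.

The exact exponent for $\zeta>1$ and the exact rate at $\zeta=1$ are not determined here. The construction for Theorem 4 uses many separated clusters, so restricted classes of signals may allow faster rates.

## S1 Proofs

### S1.1 A window function and a two-prior inequality are used throughout

Let $d\in\{1,2\}$, and let $\phi_v$ be the $N(0,vI_d)$ density. For large $\ell$, set

$$\delta=e^{-\ell},\qquad\omega=(c_*\ell^3)^{1/2},\qquad m=\lceil\ell^{5/4}\rceil,\qquad\chi(z)=\prod_{i=1}^d\left(\frac{\sin z_i}{z_i}\right)^m .$$

Thus $\ell=o(m)$ and $m=o(\omega)$, and the minimum in (2) equals $\ell$. Windows such as $\chi$ come from sampling theory [15].

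The function $\chi$ is the characteristic function of a distribution on $[-m,m]^d$. For real vectors $x,y$,

$$|\chi(x+iy)|\le e^{2m|y|},\qquad\text{and}\qquad|\chi(x+iy)|\le e^{2m|y|-m}\ \text{ if }|x|\ge4.\tag{4}$$

The second bound holds because some coordinate then has $|x_i|\ge2\sqrt2>e$.

The following is a form of the Chapman–Robbins inequality.

**Lemma S1.** *Given two priors on $\mu$, let $\Delta=|\mathbb E_1I_S-\mathbb E_0I_S|$. Let $D$ be the chi-squared divergence of the data distribution under prior 1 from that under prior 0. If $\mathrm{Bias}(T)\le b$, then*

$$\Delta\le2b+\sqrt{D\,\big(V(T)+(b+\log S)^2\big)}.$$

*Proof.* We have $|\mathbb E_iT-\mathbb E_iI_S|\le b$. Cauchy–Schwarz gives $|\mathbb E_1T-\mathbb E_0T|^2\le D\,\mathbb E_0T^2$. Finally, $\mathbb E_0T^2\le V(T)+(b+\log S)^2$. □

### S1.2 Two nearly indistinguishable distributions have different kernel mutual information

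**Lemma S2.** *For large $\ell$ and any $\Gamma$, there are distributions $P_0,P_1$ on $\mathbb R^2$ with the following properties. The implied constants are absolute.*

*(a) The likelihood ratio of one noisy observation is everywhere within*
$$\varepsilon=\exp\left\{-\frac{\ell\zeta\,(\omega-m)^2}{2(\ell+\zeta)}\right\}$$
*of $1$.*

*(b) For i.i.d. signals, $|\mathbb E_1I_S-\mathbb E_0I_S|\ge e^{-\ell-O(\log\ell)}-O(\ell/S)$.*

*Proof.* Let $\mathbf e=(\gamma_x,\gamma_y)$ be a unit eigenvector of $\Gamma$ for $\zeta$. Put

$$R=\sqrt{2\ell/3},\qquad L=2R,\qquad\eta=\ell^{-2}e^{-R^2/2}.$$

Then $R^2/2=\ell/3$ and $\pi\omega/(2R)=2\ell/3$. On the real line, define

$$h(\theta)=\chi(\theta)\cos\omega\theta,\qquad\bar h=\int h\phi_\ell,\qquad\pi_0=\phi_\ell,\qquad\pi_1=\phi_\ell\left(1+\tfrac12(h-\bar h)\right).$$

The function $h$ is the characteristic function of a distribution on $|\xi|\ge\omega-m$. Thus, for any normal variable $\theta$ of variance $v$,

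$$|\mathbb Eh(\theta)|\le e^{-v(\omega-m)^2/2}.\tag{5}$$

In particular, $\pi_1$ is a density with $1/3\le\pi_1/\pi_0\le2$.

Under $P_i$, with probability $\eta$ the signal is $\theta\mathbf e$ with $\theta\sim\pi_i$. Each of the points $\pm R\mathbf e$ has mass $(1-\eta)/10$. Each of $(\pm L,0)$ and $(0,\pm L)$ has mass $(1-\eta)/5$.

*Step 1: the likelihood ratio.* In the continuous component of $P_0$, the posterior of $\theta$ given $Z$ is normal with variance $\ell\zeta/(\ell+\zeta)$. The likelihood ratio for this component is $1+\frac12(\mathbb E[h\mid Z]-\bar h)$. By (5), it is within $\varepsilon$ of $1$. Adding the common atoms preserves this bound, which proves (a).

*Step 2: passing to a population quantity.* Let $\mathcal H(P)=\int\log(K*P)\,dP$ and $J(P)=\mathcal H(P)-\mathcal H(P_x)-\mathcal H(P_y)$, where $P_x,P_y$ are the marginals. Condition on $\mu_s$, and put $p=(K*P)(\mu_s)$ and $Y=\sum_tK(\mu_s-\mu_t)$. Then $\mathbb EY\le1+Sp$. Since $\tau^a\le1-a(1-\tau)$ for $a,\tau\in[0,1]$,

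$$\mathbb E\frac1Y=\int_0^1\mathbb E\,\tau^{Y-1}d\tau\le\int_0^1(1-p(1-\tau))^{S-1}d\tau\le\frac1{Sp}.$$

Jensen's inequality, applied in both directions, gives $0\le\mathbb E\log Y-\log(Sp)\le1/(Sp)$.

Each of the six atoms contributes at most $1$ to $\int dP_i/(K*P_i)$. The continuous component contributes at most $6\int\phi_\ell/(K*\phi_\ell)=6(\ell+1)$. The same argument applies to the marginals, for which $p$ is only larger. Hence

$$\mathbb E_iI_S=J(P_i)+O(\ell/S).$$

Let $p(z)=(K*P_0)(z\mathbf e)$, $p_x(z)=(K*P_{0,x})(\gamma_xz)$ and $p_y(z)=(K*P_{0,y})(\gamma_yz)$. Put $\Psi=\log p-\log p_x-\log p_y$. On the real line, all three functions lie between $\eta(K*\phi_\ell)$ and $1$, so $\Psi(\theta)=O(\ell+\theta^2)$.

Multiplying $\phi_\ell(\theta)$ by a joint or marginal kernel term in $\theta\mathbf e$ gives a multiple of a normal density of variance at least $1/2$. By (5), the ratio $(K*P_1)/(K*P_0)$ and its marginal analogues are uniformly $1+O(e^{-(\omega-m)^2/4})$. Therefore

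$$J(P_1)-J(P_0)=\frac\eta2\,\mathrm{Re}\int_{\mathbb R}\Psi(\theta)\phi_\ell(\theta)\chi(\theta)e^{i\omega\theta}d\theta+O\big(\ell e^{-(\omega-m)^2/4}\big).\tag{6}$$

*Step 3: locating the singularity.* Let $\Omega=\{|\mathrm{Re}\,z|\le4,\ 0\le\mathrm{Im}\,z\le\pi/R\}$. On $\Omega$, the continuous component contributes $O(\eta)$ to each of $p,p_x,p_y$. An atom at distance $L$ contributes $O(e^{-L^2/2+4L})=O(\eta)$. Thus

$$p(z)=\tfrac{1-\eta}5e^{-R^2/2}K(z)\big(\cosh Rz+O(\ell^{-2})\big),\tag{7}$$

$$p_x(z)=\tfrac{1-\eta}5K(\gamma_xz)\big(2+e^{-\gamma_x^2R^2/2}\cosh(\gamma_x^2Rz)+o(1)\big).$$

The term $2$ comes from the atoms $(0,\pm L)$. For $R\ge8$, the next term has modulus at most $e^{-\gamma_x^2(R^2/2-4R)}\le1$. So $\log p_x$ is holomorphic and $O(1)$ on $\Omega$. The same holds for $\log p_y$.

On $\partial\Omega$ we have $|\cosh Rz|\ge1$. By Rouché's theorem, $p$ has exactly one zero in $\Omega$, and it is simple. Since $P_0$ is symmetric, $p(iy)$ is real. By (7), it changes sign between $Ry=\pi/2-1/\ell$ and $Ry=\pi/2+1/\ell$. The zero is therefore $iy_0$, with $\omega y_0=2\ell/3+O(1)$.

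*Step 4: evaluating the integral.* By (4), the part $|\theta|>4$ of the integral in (6) is $O(\ell e^{-m})$. Cut $\Omega$ from $iy_0$ to $i\pi/R$, and deform $[-4,4]$ to the rest of the boundary of the cut rectangle.

On the sides and top, (7) gives $\Psi=O(\ell)$, since the continued argument of $\cosh Rz$ stays in $[-\pi,\pi]$. By (4), the sides contribute at most $e^{-m+o(\ell)}$. The top contributes at most $e^{-\pi\omega/R+o(\ell)}=e^{-4\ell/3+o(\ell)}$.

Across the cut, $\Psi$ jumps by $2\pi i$. The two banks together contribute

$$-2\pi\int_{y_0}^{\pi/R}\phi_\ell(iy)\left(\frac{\sinh y}y\right)^me^{-\omega y}\,dy.$$

The integrand is at least $(2\pi\ell)^{-1/2}e^{-\omega y}$. This contribution is real and has absolute value at least $e^{-2\ell/3-O(\log\ell)}$, so it dominates the others. Multiplying by $\eta/2$ proves (b). □

*Proof of Theorem 2.* Apply Lemma S2 with $\ell=\lambda-\sqrt\lambda$. Since $1/S\le b$, we get $\Delta\ge3b$ for small $b$. Also,

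$$\log\varepsilon^{-2}\ge(c_*-o(1))\frac{\zeta\lambda^3}{1+\zeta/\lambda}.$$

If $S\varepsilon^2>1$, the theorem follows at once. Otherwise $D\le(1+\varepsilon^2)^S-1\le2S\varepsilon^2$. Since $b+\log S\le2/b$, Lemma S1 gives $b^2\le8S\varepsilon^2(1+V(T))/b^2$. Taking logarithms finishes the proof. □

### S1.3 A windowed low-pass filter reproduces the logarithmic kernel sums on average

In Sections S1.3–S1.5, $\mu_1,\dots,\mu_S$ are arbitrary points of $\mathbb R^d$, and $\log S\le e^\ell$. Constants may depend on $\zeta$ and $w$ only. Define

$$k=K+\delta K_\ell,\qquad f_s(x)=\log\Big(1+\sum_{t\ne s}k(x-\mu_t)\Big),$$

$$\kappa(x)=K_\ell(x)\,\chi(x)\,(2\pi)^{-d}\int_{|\xi|\le\omega}e^{i\xi\cdot x}d\xi .$$

The small, wide term $\delta K_\ell$ will be needed for the variance bound. The function $\kappa$ is real and even, and $\|\kappa\|_1=e^{o(\ell)}$. Let $\mathcal B=\{x\in\mathbb R^d:|x|\le4\}$.

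**Lemma S3.** *Let $1/\ell\le a\le20/\sqrt\ell$. Suppose $G$ is holomorphic near $\{x+iy:x\in\mathcal B,\ |y|\le a\}$, and $|G|\le1$ on this set. Then, uniformly in $a$ and $G$,*

$$\Big|\int_{\mathcal B}\kappa G-G(0)\Big|\le e^{o(\ell)}\big(e^{-a\omega}+e^{-m/3}\big).$$

*Proof.* Put $F=K_\ell\chi G$ and $M=2e^{2ma}=e^{o(\ell)}$. By (4), $|F|\le M$ on the set, and $|F|\le Me^{-m}$ where $|x|=4$. Let $\hat F(\xi)=\int_{\mathcal B}F(x)e^{i\xi\cdot x}dx$. Shift each chord of $\mathcal B$ parallel to $\xi$ by $ia\xi/|\xi|$. Cauchy's theorem gives

$$|\hat F(\xi)|\le CM\big(e^{-a|\xi|}+e^{-m}\big).$$

With $\sigma=e^{-m/3}$, it follows that

$$\begin{aligned}\Big|\int_{\mathcal B}\kappa G-\int_{\mathcal B}F\phi_{\sigma^2}\Big|&\le\int|\hat F(\xi)|\,\big|\mathbb 1(|\xi|\le\omega)-e^{-\sigma^2|\xi|^2/2}\big|\,d\xi\\&\le CM\Big(\sigma^2\omega^4+\int_{|\xi|>\omega}e^{-a|\xi|}d\xi+e^{-m}\sigma^{-2}\Big).\end{aligned}$$

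For all real $x$, we have $|F(x)\mathbb 1_{\mathcal B}(x)-F(0)|\le2M|x|/a$. This is the Schwarz lemma for $|x|\le a$, and it is trivial otherwise. Hence $|\int_{\mathcal B}F\phi_{\sigma^2}-G(0)|\le CM\sigma/a$. Adding the two bounds proves the lemma. □

**Lemma S4.** *Uniformly in $\mu$,*

$$\Big|\frac1S\sum_s\int\kappa(x)f_s(\mu_s+x)\,dx-H(\mu)\Big|\le e^{-\ell+o(\ell)}.$$

*Proof.* Let $N_s(j)=\#\{t:|\mu_t-\mu_s|<j\}$, counting $t=s$. We first show that

$$\frac1S\sum_s\frac{N_s(j)}{N_s(1)}\le Cj^2\qquad(j\ge1).\tag{8}$$

Partition $\mathbb R^d$ into cubes of side $1/2$. The sum of $1/N_s(1)$ over the points in one cube is at most $1$. For each $t$, the points within distance $j$ of $\mu_t$ lie in at most $Cj^2$ cubes. Summing over $t$ gives (8).

Fix $s$, put $v_t=\mu_t-\mu_s$, and define

$$Y_j(z)=1+\sum_{t\ne s,\ |v_t|<j}K(z-v_t).$$

Let $j_0=\lceil\sqrt\ell/10\rceil$, $j_1=\lceil2\sqrt\ell\rceil$, and $a_j=\pi/(2(j+5))$.

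*Distant terms.* Since $0\le f_s\le\log(2S)$, the integral outside $\mathcal B$ is at most $e^{-m+O(\ell)}$ by (4). On $\mathcal B$, we have $Y_{j_1}\ge e^{-13}N_s(1)$. So for $x\in\mathcal B$, both $f_s(\mu_s+x)-\log Y_{j_1}(x)$ and $\log\sum_tK(v_t)-\log Y_{j_1}(0)$ lie between $0$ and

$$\frac C{N_s(1)}\Big(\sum_{j>j_1}e^{-(j-5)^2/2}N_s(j)+\delta\sum_{j\ge1}e^{-(j-5)_+^2/(2\ell)}N_s(j)\Big).$$

By (8), the average of this bound over $s$ is at most $e^{-\ell+o(\ell)}$. It remains to compare $\int_{\mathcal B}\kappa\log Y_{j_1}$ with $\log Y_{j_1}(0)$.

*Shells.* Let $j_0\le j\le j_1$, and let $z=x+iy$ with $x\in\mathcal B$ and $|y|\le a_j$. For $|v|<j$, the argument of $K(z-v)$ is $-(x-v)\cdot y$. Its absolute value is at most $(j+4)a_j=\pi/2-a_j$. Its cosine is therefore at least $1/(j+5)$, and

$$\mathrm{Re}\,Y_j(z)\ge\mathrm{Re}\,Y_{j-1}(z)\ge\frac{e^{-13}N_s(1)}{j+5},\qquad|Y_j(z)-Y_{j-1}(z)|\le2e^{-(j-5)^2/2}N_s(j).$$

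Thus $G_j=\log Y_j-\log Y_{j-1}$ is holomorphic near this set, and on it

$$|G_j|\le e^{-j^2/2+O(\sqrt\ell)}\,N_s(j)/N_s(1).$$

Apply Lemma S3 and average over $s$ using (8). The error due to $G_j$ is at most

$$e^{o(\ell)}\left(\exp\Big\{-\frac{(j+5)^2}2-\frac{\pi\omega}{2(j+5)}\Big\}+e^{-m/3}\right)\le e^{-\ell+o(\ell)},$$

by (2).

Finally, $\log Y_{j_1}=\log Y_{j_0}+\sum_{j_0<j\le j_1}G_j$, and the sum has $O(\sqrt\ell)$ terms. On the set for $j_0$, we have $|\log Y_{j_0}|\le e^{\ell+o(\ell)}$. Also $a_{j_0}\omega=(5\sqrt{32/27}+o(1))\ell\ge5\ell$. By Lemma S3, the error due to $\log Y_{j_0}$ is at most $e^{-4\ell+o(\ell)}$. □

### S1.4 Exponentials of kernel sums can be estimated with any number of samples

In this section, $Z\sim N(\theta,\zeta I_d)$. For $v>\zeta$, let $\tilde K_v=(v/(v-\zeta))^{d/2}K_{v-\zeta}$. The next lemma is standard Gaussian deconvolution [3, 14].

**Lemma S5.** *We have $\mathbb E\tilde K_v(Z)=K_v(\theta)$. Suppose $\psi(\theta)=\int e^{i\xi\cdot\theta}\nu(d\xi)$ is real, where $\nu$ is supported in $|\xi|\le\omega'$ and has total variation $\|\nu\|$. Then $K_v\psi$ has a real unbiased estimator $g$ with*

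$$|g|\le\|\nu\|\exp\Big\{\frac{v\zeta\,\omega'^2}{2(v-\zeta)}\Big\}\tilde K_v .$$

*Proof.* Completing the square gives

$$\mathbb E\Big[\tilde K_v(Z)\exp\Big\{\frac{iv\,\xi\cdot Z}{v-\zeta}+\frac{v\zeta|\xi|^2}{2(v-\zeta)}\Big\}\Big]=K_v(\theta)e^{i\xi\cdot\theta}.$$

Integrate against $\nu$ and take the real part. □

Put $\gamma=(1-1/w)/(1-1/\ell)\in[0,1)$ and $Q=e^{\gamma\ell}$, so that $Q=1$ when $w=1$. Define

$$k_0=K_w/Q+\delta K_\ell,\qquad\tilde k_0=\tilde K_w/Q+\delta\tilde K_\ell.$$

Since $K_w/Q=K^{1-\gamma}(\delta K_\ell)^\gamma\le k$, we have $k/Q\le k_0\le2k$.

Choose a constant $0<c_0\le1/16$ with $c_0\tilde k_0\le1$ for all large $\ell$. For $0<u\le\ell$, set

$$\bar u=\min(u,1),\quad q=1-e^{-uk},\quad\alpha=c_0\bar uk_0,\quad A=c_0\bar u\tilde k_0,\quad\epsilon=\frac{c_0}{Q\ell}.$$

Because $k\le2$, we have $\bar uk/4\le q\le\ell\bar uk$. Consequently,

$$0\le A\le1,\qquad\mathbb EA(Z)=\alpha(\theta),\qquad\epsilon q\le\alpha\le q/2.\tag{9}$$

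**Lemma S6.** *For $0<u\le\ell$ and $0<\eta<1$, there is a real function $g$ such that $|\mathbb Eg(Z)-q(\theta)|\le\eta q(\theta)$ for all $\theta$, and*

$$|g|\le\exp\{C\log^2\ell\cdot\log^2(Q\ell/\eta)\}\,A.$$

*Proof.* Write $q=K_w\psi_1+\delta K_\ell\psi$, where $\psi=\int_0^ue^{-u'k}du'$ and $\psi_1=(K/K_w)\psi$.

Let $a=1/\log\ell$ and $z=x+iy$ with $|y|\le a$. If $\mathrm{Re}\,K(z)<0$, then $|x|>\pi/(2a)$. Hence

$$\mathrm{Re}\,k(z)\ge-2e^{-\pi^2/(8a^2)}-2\delta\ge-1/\ell.$$

It follows that $|\psi(z)|\le3u$ and $|\psi(z)-u|\le3u^2k(x)$. If $w=1$, then $\psi_1=\psi$. If $w>1$, then $|\psi_1(z)|\le6uK(x)^{1-1/w}$.

By shifting contours, each of $\psi,\psi_1$ is a constant in $\{0,u\}$ plus a function whose Fourier transform is bounded by $C\bar u\ell^2e^{-a|\xi|}$. Remove the frequencies above $\omega'=(2/a)\log(Q\ell^4/\eta)$. This changes each function by at most $\bar u\eta/(8Q)$. Since $K_w+\delta K_\ell\le2Qk$, it changes $q$ by at most $\eta\bar uk/4\le\eta q$.

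The remaining Fourier measures have total variation at most $\bar u\ell^3$. Lemma S5, with $v=w$ and $v=\ell$, gives an unbiased estimator of the modified $q$ that is bounded by $\bar u\ell^3e^{C\omega'^2}Q\tilde k_0$. This implies the stated bound. □

Multiplying the estimators $1-g$ over many samples could give a variance exponential in their number. We instead expand the product around the bounded factors $1-A$, apply Euler's series transformation, and truncate. Efron and Thisted [16] used the same transformation to stabilize an extrapolation estimator.

**Lemma S7.** *For $0<u\le\ell$, there is a statistic $U_u$, defined on any finite list of points, with the following properties.*

*(a) For independent $Z_t\sim N(\theta_t,\zeta I_d)$, we have $\big|\mathbb EU_u-\exp\{-u\sum_tk(\theta_t)\}\big|\le3e^{-2\ell}$.*

*(b) $|U_u|\le\Lambda$, and deleting $Z_t$ changes $U_u$ by at most $2\Lambda A(Z_t)\prod_{t'\ne t}(1-A(Z_{t'})/2)$.*

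*Here $\Lambda\ge1$ does not depend on $u$ or on the list, and*

$$\log\Lambda=O\big(Q\ell^2(\ell^{1/3}+\log Q)^2\log^2\ell\big).$$

*Proof.* Let $g_1,g_2$ be given by Lemma S6 with $\eta_1=\epsilon e^{-\ell^{1/3}}/24$ and $\eta_2=\epsilon e^{-2\ell}$. Call their means $q_1,q_2$. Put

$$j=\lceil\ell^{4/3}\rceil,\qquad n=\lceil20\ell/\epsilon\rceil,\qquad M=\exp\{C'(\ell^{1/3}+\log Q)^2\log^2\ell\}.$$

Since $\log Q\le\ell$, a large enough $C'$ gives $|g_1|\le MA$ and $|g_2|\le M^jA$.

Let $\rho=1-\epsilon/2$ and $r=1+\rho(1-\rho)$, so that $1+\epsilon/4\le r\le1+\epsilon/2$. Define

$$z(\tau)=\frac{(1-\rho^2)\tau}{r-\rho\tau}=\rho+\frac{\tau/r-\rho}{1-\rho\tau/r}.$$

Then $z(1)=1$. Also $|z(\tau)|\le|\tau|$ for $|\tau|\le1$, and $|z(\tau)-\rho|\le1$ for $|\tau|\le r$. Set

$$F(\tau,\cdot)=1-A-z(\tau)\big[g_1+\tau^j(g_2-g_1)-A\big],\qquad U_u=\sum_{i=0}^n[\tau^i]\prod_tF(\tau,Z_t),$$

where $[\tau^i]$ denotes the $i$th Taylor coefficient at zero.

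For (b), consider the circle $|\tau|=1/(8M)$. There the bracket has modulus at most $(M+3)A\le4MA$. Hence $|F|\le1-A/2$ and $|F-1|\le2A$. Cauchy's coefficient bound proves (b) with $\Lambda=\sum_{i=0}^n(8M)^i$. Since $n=O(Q\ell^2)$, this $\Lambda$ has the stated size.

For (a), let $\bar F(\tau,\theta)=\mathbb EF(\tau,Z)$. We claim that $|\bar F|\le1$ for $|\tau|\le r$. Since $r^j\le e^{\ell^{1/3}}$, (9) gives

$$|q_1+\tau^j(q_2-q_1)-q|\le3r^j\eta_1q\le\epsilon(q-\alpha)/4.$$

Thus $\bar F=1-\alpha-z'(q-\alpha)$ for some $z'$ with $|z'-z(\tau)|\le\epsilon|z(\tau)|/4\le\epsilon/2$. So $z'$ lies in the disc with diameter $[-\epsilon,2]$. By (9), the real affine map $z'\mapsto1-\alpha-z'(q-\alpha)$ sends both endpoints of this diameter into $[-1,1]$. It therefore sends the disc into the unit disc, which proves the claim.

By independence, $\mathbb EU_u$ is the degree-$n$ Taylor sum of $\prod_t\bar F(\tau,\theta_t)$ at $\tau=1$. The claim and Cauchy's bound give

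$$\Big|\mathbb EU_u-\prod_t(1-q_2(\theta_t))\Big|\le\frac{r^{-n}}{r-1}\le\frac4\epsilon e^{-n\epsilon/5}\le e^{-2\ell}.$$

Both $|1-q_2|$ and $1-q$ are at most $1-q/2$. Replacing $q_2$ by $q$ one factor at a time therefore changes the product by at most

$$\eta_2\sum_tq(\theta_t)\prod_{t'<t}\big(1-q(\theta_{t'})/2\big)\le2\eta_2.$$

Since $1-q=e^{-uk}$, this proves (a). □

### S1.5 The combined estimator has the stated bias and variance

*Proof of Theorem 3.* Add independent $N(0,\zeta I_2-\Gamma)$ noise to each $Z_s$. The error covariance becomes $\zeta I_2$, and each marginal error has variance $\zeta$. By (1), it suffices to estimate $H(\mu)$ for $d\in\{1,2\}$ under this error.

By Lemma S5 with $v=\ell$ and $\omega'=\omega+2m$, the function $\kappa$ has an unbiased estimator $\tilde\kappa$. Since $\tilde K_\ell\le\tilde k_0/\delta$,

$$|\tilde\kappa|\le\Lambda'\tilde k_0,\qquad\Lambda'=\frac{\omega^2}\delta\exp\Big\{\frac{\ell\zeta(\omega+2m)^2}{2(\ell-\zeta)}\Big\}=\exp\Big\{(1+o(1))\frac{\zeta\omega^2}2\Big\}.\tag{10}$$

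The estimator is

$$\hat H=\frac1S\sum_s\int\tilde\kappa(Z_s-x)\hat f_s(x)\,dx,\qquad\hat f_s(x)=\int_{\delta/S}^\ell\Big(1-U_u\big((Z_t-x)_{t\ne s}\big)\Big)e^{-u}\frac{du}u .$$

*Bias.* For $0\le y\le2S$, restricting (3) to $[\delta/S,\ell]$ changes it by at most $3\delta$. Also $\int_{\delta/S}^\ell du/u\le2e^\ell$. Lemma S7(a) gives $|\mathbb E\hat f_s(x)-f_s(x)|\le9\delta$ for every $x$. Since $\hat f_s$ is independent of $Z_s$,

$$\mathbb E\hat H=\frac1S\sum_s\int\kappa(x)f_s(\mu_s+x)\,dx+O(\delta\|\kappa\|_1).$$

By Lemma S4, the bias is at most $e^{-\ell+o(\ell)}$.

*Variance.* We bound the change in $S\hat H$ when one observation $Z_t$ is replaced. Since $\int\tilde k_0\le C$, the summand $s=t$ changes by at most $C\Lambda\Lambda'e^\ell$.

For the other summands, fix $u$ and $x$, and write $A_s=A(Z_s-x)$. By (10), $|\tilde\kappa(Z_s-x)|A_t\le\Lambda'A_s\tilde k_0(Z_t-x)$. By Lemma S7(b), deleting $Z_t$ changes $\sum_{s\ne t}\tilde\kappa(Z_s-x)\,U_u((Z_{t'}-x)_{t'\ne s})$ by at most

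$$2\Lambda\Lambda'\,\tilde k_0(Z_t-x)\sum_{s\ne t}A_s\prod_{t'\ne s,t}(1-A_{t'}/2)\le4\Lambda\Lambda'\,\tilde k_0(Z_t-x).$$

The last step holds because half of the sum is the probability that exactly one of several independent events, with probabilities $A_s/2$, occurs. Inserting the new observation obeys the same bound.

Integrating over $x$ and $u$, we find that $\hat H$ changes by at most $C\Lambda\Lambda'e^\ell/S$. The Efron–Stein inequality bounds the variance by the sum of the squares of these changes, so

$$S\,\mathrm{Var}\,\hat H\le C(\Lambda\Lambda'e^\ell)^2.$$

If $w=1$, then $\log\Lambda=O(\ell^{8/3}\log^2\ell)=o(\ell^3)$, and (10) gives the first bound of the theorem. If $w>1$, then $\log\Lambda\le e^{(1-1/w)\ell+o(\ell)}$, which gives the second. □

### S1.6 A small group of samples cannot be counted accurately when $\zeta>1$

We use the standard duality between approximation and moment matching [8, 9, 10]. Suppose a continuous function on a compact interval has uniform distance $E>0$ from the polynomials of degree at most $r$. Then there are two probability measures on the interval with the same first $r$ moments, under which the integrals of the function differ by $2E$.

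For $x\log x$ on $[0,1]$, this distance is known to have order $r^{-2}$ [10]. An explicit lower bound is short. If a polynomial $P$ has error $E$, then $P(x)-2P(x/2)-x\log2$ is bounded by $3E$ and has derivative $-\log2$ at zero. Markov's inequality, $\|f'\|_\infty\le2r^2\|f\|_\infty$ for polynomials of degree at most $r$ on $[0,1]$, gives

$$E\ge\frac{\log2}{6r^2}.\tag{11}$$

*Proof of Theorem 4.* Let $\mathbf e$ be a unit eigenvector of $\Gamma$ for $\zeta$, and put

$$r=\lceil4\log S\rceil,\qquad\Theta=100r^2,\qquad n=\big\lceil(6\Theta^2/r)^{\zeta/(\zeta-1)}\big\rceil,\qquad R=\sqrt{2\log n}.$$

Then $n\asymp(\log S)^{3\zeta/(\zeta-1)}$ and $\Theta^3=o(n^2)$.

By (11) and rescaling, there are two measures on $[0,\Theta]$ with the same first $r$ moments, whose integrals of $\lambda\log\lambda$ differ by at least $23$. Mix each equally with a point mass at zero, and call the results $\pi_0,\pi_1$.

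*Step 1: the priors.* A block has $5n$ signals. It has $n$ fixed signals at each of $R\mathbf e$, $-R\mathbf e$, $(L,0)$ and $(0,L)$. To place the other $n$, draw $\lambda\sim\pi_i$. Independently put each at the origin with probability $\lambda/n$, and otherwise at $\pm R\mathbf e$ with equal probabilities.

Take $\lfloor S/(5n)\rfloor$ independent blocks, and translate block $j=1,2,\dots$ by $(3jL,3jL)$. Put any remaining signals at the origin.

*Step 2: separation of the means.* As $L\to\infty$, $S\,I_S$ tends to a constant plus a sum of block scores. Let $J$ be the number of signals at the center of a block. Since $K(R)=1/n$, their contribution to the joint term is $J\log(J+3-J/n)$.

This contribution lies between $J\log J$ and $J\log J+3$. Given $\lambda$, the count $J$ has mean $\lambda$ and variance at most $\lambda$. Jensen's inequality and $\log t\le t-1$ give $0\le\mathbb EJ\log J-\lambda\log\lambda\le1$. Hence

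$$0\le\mathbb E[J\log(J+3-J/n)\mid\lambda]-\lambda\log\lambda\le4.$$

The rest of the score is a bounded number of terms $\pm N\log N'$. Here $N$ and $N'$ are affine in the three counts of movable signals, with slopes in $[0,1]$. Moreover $0\le N\le2n$ and $N'\ge n$. For the marginal terms at the center, $N'\ge n$ holds because of the signals at $(0,L)$ and $(L,0)$. All third derivatives of these terms in the counts are therefore $O(n^{-2})$.

The third derivative in $\lambda$ of their conditional mean is $n(n-1)(n-2)/n^3$ times an expected third mixed difference, obtained by moving three signals to the center. It is also $O(n^{-2})$. So this conditional mean is within $O(\Theta^3/n^2)=o(1)$ of a quadratic on $[0,\Theta]$. The quadratic has the same integral under both priors.

The mean block scores thus differ by at least $(23-4-o(1))/2\ge9$. There are at least $S/(6n)$ blocks. For a sufficiently large finite $L$, we obtain $\Delta\ge1/n$.

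*Step 3: closeness of the data distributions.* In a block, only the $\mathbf e$-components of the $n$ movable observations depend on $\lambda$. They are independent of all other components. After undoing the translation, each has density $(1-\lambda/n)f+(\lambda/n)\phi_\zeta$, where

$$f(x)=\tfrac12\big(\phi_\zeta(x-R)+\phi_\zeta(x+R)\big)=n^{-1/\zeta}\phi_\zeta(x)\cosh(Rx/\zeta).$$

Hence $\beta=\int\phi_\zeta^2/f-1$ satisfies $0\le\beta\le n^{1/\zeta}$.

Let $\mathcal L_\lambda$ be the likelihood ratio of these components with respect to $f^{\otimes n}$. Under $f^{\otimes n}$, we have $\mathbb E\mathcal L_\lambda\mathcal L_{\lambda'}=(1+\beta\lambda\lambda'/n^2)^n$. Expanding and using the matched moments gives

$$\mathbb E\Big(\int\mathcal L_\lambda\,d(\pi_1-\pi_0)\Big)^2\le\sum_{j>r}\binom nj\Big(\frac{\beta\Theta^2}{n^2}\Big)^j\le\sum_{j>r}\Big(\frac{e\beta\Theta^2}{nr}\Big)^j\le2^{-r},$$

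because $\beta\Theta^2/(nr)\le1/6$.

Since $\pi_0(\{0\})\ge1/2$, we have $\int\mathcal L_\lambda\,d\pi_0\ge1/2$. The chi-squared divergence for one block is therefore at most $2^{1-r}$. For all blocks together, $D\le(1+2^{1-r})^S-1\le1/S$ when $S$ is large.

Suppose an estimator has worst-case root mean squared error $b$. Lemma S1 gives

$$1/n\le2b+S^{-1/2}(2b+\log S).$$

Thus $b\ge1/(3n)$ for large $S$, which proves the theorem. □
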